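# A short proof of the equality of the maximal sets of four duals in multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ, Chares and Wanka [4] compared four multiobjective duals of the convex problem that Dinkelbach's method attaches to a convex-concave fractional problem. Their main theorem says that, under a Slater-type constraint qualification and for every nonnegative parameter vector, the image sets of these duals in $\mathbb R^m$ have the same maximal elements.

We give a short, self-contained proof under the same assumptions. The scalar functions behind the duals are infima of one Lagrangian and form a chain, which a single choice of multipliers turns into equalities. This settles all four duals at once, describes their common maximal elements explicitly and recovers the inclusions between their image sets. No duality or separation theorem is needed.

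## 1 Introduction

This paper deals with the comparison of dual problems carried out in [4]. The primal problem asks to minimize a vector of ratios, each with a convex numerator and a concave denominator. Following Dinkelbach ([10]), one passes to a problem $(P_\mu)$, which is convex for $\mu\in\mathbb R^m_+$. Four duals of $(P_\mu)$ are considered in [4]: the conjugate dual from [3], the Fenchel and Fenchel–Lagrange duals built as in [7], and the dual of Ohlendorf and Tammer ([12]). Their image sets can differ, but under a constraint qualification their maximal elements coincide.

Our aim is to simplify the proof of this theorem. The argument in [4] compares the duals in pairs. Two of the three equalities are imported from Theorem 5.4 in [7] and Proposition 3.1 in [8]. The third is proved by two separate inclusions, using Fenchel's duality theorem and the formula for the conjugate of a sum (Theorems 31.1 and 16.4 in [13]). We use none of these results. Instead we show that each image set contains a fixed family of hyperplanes and lies in the union of the half-spaces below them. This property alone determines the maximal elements. The only existence statement needed is the Lagrange multiplier rule, which we prove by a short induction and apply once.

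Related comparisons of image sets and their maximal elements can be found in [5], [6], [7] and [8]. Several of our ingredients are known. The scalar Fenchel and Fenchel–Lagrange duals were compared in [15]. Distributing a multiplier among the components of the objective and correcting these by a shift goes back to [14] and [7]. Copying variables in order to obtain conjugates from a Lagrangian is a standard device ([9, Section 5.7]). The multiplier rule is classical ([13, Theorem 28.2]). Our proof of it adapts the inductive proofs of Farkas' lemma by Komornik ([11]) and Bartl ([1]), and is close in spirit to the elimination proof of Slater's theorem by Basu, Martin and Ryan ([2]). Our contribution is the reduction of the whole comparison to one chain of inequalities, which includes the dual of Ohlendorf and Tammer.

Section 2 states the primal problem and proves the multiplier rule. In Section 3 we formulate the duals, establish the inclusions between their image sets and deduce the equality of the sets of maximal elements.

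## 2 Preliminaries

We first fix the notation. Inequalities between vectors are componentwise, $\operatorname{ri}$ denotes the relative interior, and $\Lambda=\operatorname{int}\mathbb R^m_+$.

**Definition 2.1.** A point $y$ of a set $\mathcal D\subseteq\mathbb R^m$ is *maximal* if no $y'\in\mathcal D$ satisfies $y'\ge y$ and $y'\ne y$. We write $\operatorname{vmax}(\mathcal D)$ for the set of these points.

**Definition 2.2.** For $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $A\subseteq\mathbb R^n$, let
$$f_A^*(p)=\sup_{x\in A}\{p^Tx-f(x)\},\qquad f^*=f^*_{\mathbb R^n}.$$
The *indicator function* $\chi_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

Let $g=(g_1,\dots,g_k)^T$ have convex components $g_j:\mathbb R^n\to\mathbb R$, and let $A=\{x\in\mathbb R^n:g(x)\le0\}$ be nonempty. For $i=1,\dots,m$, let $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and convex, and let $h_i:\mathbb R^n\to\mathbb R$ be concave and positive on $A$. The fractional problem consists in minimizing $(f_1/h_1,\dots,f_m/h_m)^T$ over $A$. Its parametrized version is
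$$(P_\mu)\qquad \operatorname*{v-min}_{x\in A}\ \big(f_1(x)-\mu_1h_1(x),\dots,f_m(x)-\mu_mh_m(x)\big)^T.$$
We use the constraint qualification of [4].

**Constraint qualification $(CQ)$.** Some $x'\in\bigcap_{i=1}^m\operatorname{ri}(\operatorname{dom}f_i)$ satisfies $g(x')\le0$, with $g_j(x')<0$ whenever $g_j$ is not affine.

We now prove the multiplier rule, beginning with one constraint.

**Lemma 2.1.** *Let $K\subseteq\mathbb R^d$ and $F,G:K\to\mathbb R$ be convex, and let $G$ take both positive and negative values. Assume that*

*(i) $F\ge0$ on $\{G\le0\}$, or*

*(ii) $G$ is affine and $F\ge0$ on $\{G=0\}$.*

*Then $F+sG\ge0$ on $K$ for some $s\in\mathbb R$.*

*Proof.* Let $G(a)>0>G(b)$, and choose $\tau\in(0,1)$ with $\tau G(a)=-(1-\tau)G(b)$. At $c=\tau a+(1-\tau)b$ we have $G(c)\le0$, with equality if $G$ is affine. In both cases $0\le F(c)\le\tau F(a)+(1-\tau)F(b)$. Dividing by $\tau G(a)$ gives
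$$-\frac{F(a)}{G(a)}\le-\frac{F(b)}{G(b)}.$$
Hence the supremum $s$ of the left-hand side over all such $a$ is finite and lies between the two sides for all such $a,b$. This means that $F+sG\ge0$ wherever $G\ne0$. Where $G=0$, the inequality holds by assumption. $\square$

**Lemma 2.2 (Multiplier rule).** *Let $C\subseteq\mathbb R^d$, $F:C\to\mathbb R$ and $G_1,\dots,G_r:\mathbb R^d\to\mathbb R$ be convex. Let $z'\in\operatorname{ri}C$ satisfy $G_j(z')\le0$ for all $j$, strictly whenever $G_j$ is not affine. If $F\ge0$ on $\{z\in C:G_j(z)\le0\text{ for all }j\}$, then there are $s_1,\dots,s_r\ge0$ with $F+\sum_js_jG_j\ge0$ on $C$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. The set $K=\{z\in C:G_j(z)\le0\text{ for }j<r\}$ is convex and contains $z'$. If $F\ge0$ on $K$, take $s_r=0$ and apply the induction hypothesis. Otherwise fix $z_0\in K$ with $F(z_0)<0$. Necessarily $G_r(z_0)>0$.

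Suppose that $G_r(z')<0$. Lemma 2.1(i) gives $s_r$ with $F+s_rG_r\ge0$ on $K$, and evaluation at $z_0$ shows that $s_r>0$. Thus $F+s_rG_r$ is convex on $C$, and the induction hypothesis applied to it gives the remaining multipliers.

Suppose that $G_r(z')=0$. Then $G_r$ is affine. It is positive at $z_0$ and negative at $z'+\varepsilon(z'-z_0)$, which lies in $C$ for small $\varepsilon>0$. The set $C_0=C\cap\{G_r=0\}$ has $z'$ in its relative interior, because $\operatorname{aff}C_0\subseteq\operatorname{aff}C\cap\{G_r=0\}$. The induction hypothesis on $C_0$ gives $s_1,\dots,s_{r-1}\ge0$ with
$$\tilde F:=F+\sum_{j<r}s_jG_j\ge0\quad\text{on }C_0.$$
Lemma 2.1(ii) now gives $s_r$ with $\tilde F+s_rG_r\ge0$ on $C$. Since $\tilde F(z_0)<0<G_r(z_0)$, we again have $s_r>0$. $\square$

## 3 Comparison of the dual problems

Throughout this section $\mu\in\mathbb R^m_+$ is fixed and $(CQ)$ holds. Sums over $i$ run from $1$ to $m$.

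### 3.1 The four dual problems

Let $\lambda\in\Lambda$, $p\in\mathbb R^n$, $q\in\mathbb R^k_+$, and let $u=(u_1,\dots,u_m)$ and $v=(v_1,\dots,v_m)$ belong to $(\mathbb R^n)^m$. With the abbreviations
$$w=\sum_i\lambda_i(u_i+v_i),\qquad \sigma=-\sum_i\lambda_i\big[f_i^*(u_i)+(-\mu_ih_i)^*(v_i)\big],$$
define
$$
\begin{aligned}
\theta_{FL}(u,v,q,\lambda)&=\sigma-(q^Tg)^*(-w),\\
\theta_F(u,v,\lambda)&=\sigma-\chi_A^*(-w),\\
\theta_O(p,\lambda)&=-\Big(\sum_i\lambda_if_i\Big)^*_A(p)-\Big(-\sum_i\lambda_i\mu_ih_i\Big)^*_A(-p).
\end{aligned}
$$
The Fenchel–Lagrange dual, the Fenchel dual and the Ohlendorf–Tammer dual maximize $y\in\mathbb R^m$ over the respective image sets
$$
\begin{aligned}
\mathcal D_{FL}&=\{y:\lambda^Ty\le\theta_{FL}(u,v,q,\lambda)\text{ for some }u,v,q,\lambda\},\\
\mathcal D_F&=\{y:\lambda^Ty\le\theta_F(u,v,\lambda)\text{ for some }u,v,\lambda\},\\
\mathcal D_O&=\{y:\lambda^Ty=\theta_O(p,\lambda)\text{ for some }p,\lambda\}.
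\end{aligned}
$$

The dual from [3] has the variables $u,v,\lambda$ as above, together with $Q=(q_1,\dots,q_m)\in(\mathbb R^k)^m$ and $t\in\mathbb R^m$. Its constraints are
$$\sum_i\lambda_iq_i\ge0,\qquad\lambda^Tt=0,$$
and it maximizes the vector $\Psi(u,v,Q,\lambda,t)$ with components
$$\Psi_i=-f_i^*(u_i)-(-\mu_ih_i)^*(v_i)-(q_i^Tg)^*\Big(-\frac{w}{m\lambda_i}\Big)+t_i.$$
We denote its image set by $\mathcal D_\mu$.

Every function conjugated above is finite at $x'\in A$, so the three functions $\theta$ and the components $\Psi_i$ take values in $\mathbb R\cup\{-\infty\}$. As in [4], maximality is defined for subsets of $\mathbb R^m$, and we read $\operatorname{vmax}(\mathcal D_\mu)$ as $\operatorname{vmax}(\mathcal D_\mu\cap\mathbb R^m)$. Infinite components are discussed in Remark 3.2.

### 3.2 Inclusions between the image sets

We compare all four duals with the optimal value of the scalarized primal problem,
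$$\varphi(\lambda)=\inf_{x\in A}\sum_i\lambda_i\big(f_i(x)-\mu_ih_i(x)\big)\in\mathbb R\cup\{-\infty\}.$$

**Lemma 3.1.** *Let $(CQ)$ hold, $\mu\in\mathbb R^m_+$ and $\lambda\in\Lambda$. For all $u,v$ and $q\ge0$,*
$$\theta_{FL}(u,v,q,\lambda)\le\theta_F(u,v,\lambda)\le\theta_O\Big(\sum_i\lambda_iu_i,\lambda\Big)\le\varphi(\lambda).\tag{1}$$
*If $\varphi(\lambda)$ is finite, then equality holds throughout for some $u,v$ and $q\ge0$.*

*Proof.* We give each $f_i$ and each $h_i$ its own copy of the variable $x$. For
$$z=(x,a_1,\dots,a_m,b_1,\dots,b_m)\in C:=\mathbb R^n\times\prod_i\operatorname{dom}f_i\times(\mathbb R^n)^m$$
put
$$L(z)=\sum_i\lambda_i\big[f_i(a_i)-\mu_ih_i(b_i)+u_i^T(x-a_i)+v_i^T(x-b_i)\big].$$
Minimizing over each independent variable separately, we find that the four terms of (1) are the following infima over $z\in C$:
$$
\begin{aligned}
\theta_{FL}&=\inf\{L(z)+q^Tg(x)\},\\
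\theta_F&=\inf\{L(z):x\in A\},\\
\theta_O&=\inf\{L(z):x\in A,\ \ b_1=\dots=b_m=x,\ \ a_1=\dots=a_m\in A\},\\
\varphi&=\inf\{L(z):x\in A,\ \ b_1=\dots=b_m=x,\ \ a_1=\dots=a_m=x\}.
\end{aligned}
$$
The sets shrink from each line to the next, and $q^Tg\le0$ on $A$. This proves (1).

Now let $\varphi(\lambda)$ be finite. The function
$$F(z)=\sum_i\lambda_i\big[f_i(a_i)-\mu_ih_i(b_i)\big]-\varphi(\lambda)$$
is finite and convex on $C$, since $\mu\ge0$. It is nonnegative under the constraints $g(x)\le0$, $x-a_i=0$ and $x-b_i=0$, $i=1,\dots,m$. Write each scalar equation as two affine inequalities. By $(CQ)$, Lemma 2.2 applies with $z'=(x',\dots,x')\in\operatorname{ri}C$. Denote the resulting coefficient vectors of $g(x)$, $x-a_i$ and $x-b_i$ by $q\ge0$, $\lambda_iu_i$ and $\lambda_iv_i$. Then $L(z)+q^Tg(x)\ge\varphi(\lambda)$ on $C$. Hence $\theta_{FL}(u,v,q,\lambda)\ge\varphi(\lambda)$, which forces equality throughout (1). $\square$

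The function $\varphi$ determines a union of hyperplanes and a union of half-spaces in $\mathbb R^m$:
$$
\begin{aligned}
E&=\{y:\lambda^Ty=\varphi(\lambda)\text{ for some }\lambda\in\Lambda\},\\
H&=\{y:\lambda^Ty\le\varphi(\lambda)\text{ for some }\lambda\in\Lambda\}.
\end{aligned}
$$

**Theorem 3.1.** *Let $(CQ)$ hold and $\mu\in\mathbb R^m_+$. If $\mathcal D$ is any of the sets $\mathcal D_\mu\cap\mathbb R^m$, $\mathcal D_O$, $\mathcal D_F$, $\mathcal D_{FL}$, then*
$$E\subseteq\mathcal D\subseteq H.$$

*Proof.* Consider first the last three sets. The inclusion in $H$ follows from (1), since every $p$ has the form $\sum_i\lambda_iu_i$. If $\lambda^Ty=\varphi(\lambda)$, then $\varphi(\lambda)$ is finite, and the equality case of Lemma 3.1 puts $y$ in all three sets.

For $\mathcal D_\mu$, take a feasible point $(u,v,Q,\lambda,t)$ and let $q=\sum_i\lambda_iq_i\ge0$. A sum of infima is at most the infimum of the sum, so
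$$\lambda^T\Psi(u,v,Q,\lambda,t)=\sigma+\sum_i\inf_{x\in\mathbb R^n}\Big\{\frac{w^Tx}{m}+\lambda_iq_i^Tg(x)\Big\}\le\theta_{FL}(u,v,q,\lambda).\tag{2}$$
Equality holds if $\lambda_iq_i=q/m$ for all $i$. From (1) and (2) we get $\mathcal D_\mu\cap\mathbb R^m\subseteq H$.

Finally, let $\lambda^Ty=\varphi(\lambda)$. Choose $u,v,q$ giving equality in (1), and put $q_i=q/(m\lambda_i)$. Then $y^0=\Psi(u,v,Q,\lambda,0)$ satisfies $\lambda^Ty^0=\varphi(\lambda)$, so its components are finite. The shift $t=y-y^0$ satisfies $\lambda^Tt=0$, and $y=\Psi(u,v,Q,\lambda,t)\in\mathcal D_\mu$. $\square$

The inclusions of Theorems 3.1–3.3 in [4] follow at once.

**Corollary 3.1.** *Let $(CQ)$ hold and $\mu\in\mathbb R^m_+$. Then*
$$(\mathcal D_\mu\cap\mathbb R^m)\cup\mathcal D_O\subseteq\mathcal D_{FL}=\mathcal D_F=H.$$

*Proof.* The sets $\mathcal D_{FL}$ and $\mathcal D_F$ contain $E$ and are stable under decreasing components. Hence they contain $E-\mathbb R^m_+=H$. The rest is Theorem 3.1. $\square$

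The relation $\mathcal D_\mu\cap\mathbb R^m\subseteq\mathcal D_{FL}\subseteq\mathcal D_F$ also holds without $(CQ)$, because neither (2) nor the first inequality in (1) uses it. Examples of strict inclusion are given in [4, Section 3.2].

### 3.3 Equality of the efficiency sets

We can now prove the main theorem of [4] and identify the common set.

**Theorem 3.2.** *Let $(CQ)$ hold. For every $\mu\in\mathbb R^m_+$,*
$$\operatorname{vmax}(\mathcal D_\mu)=\operatorname{vmax}(\mathcal D_O)=\operatorname{vmax}(\mathcal D_F)=\operatorname{vmax}(\mathcal D_{FL})=M,$$
*where maximal elements are taken in $\mathbb R^m$ and*
$$M=\{y\in E:\lambda^Ty\ge\varphi(\lambda)\text{ for all }\lambda\in\Lambda\}.$$

*Proof.* By Theorem 3.1 it suffices to show that $\operatorname{vmax}(\mathcal D)=M$ whenever $E\subseteq\mathcal D\subseteq H$.

Let $y\in\operatorname{vmax}(\mathcal D)$. If $\lambda^Ty<\varphi(\lambda)$ for some $\lambda\in\Lambda$, then increasing one component of $y$ leads to a point of $E\subseteq\mathcal D$, contrary to maximality. So $\lambda^Ty\ge\varphi(\lambda)$ for all $\lambda\in\Lambda$. Since $y\in H$, equality holds for some $\lambda$, and $y\in M$.

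Conversely, let $y\in M$. Then $y\in E\subseteq\mathcal D$. If $y'\ge y$ and $y'\ne y$, then $\lambda^Ty'>\lambda^Ty\ge\varphi(\lambda)$ for all $\lambda\in\Lambda$. Thus $y'\notin H$, so $y'\notin\mathcal D$, and $y$ is maximal. $\square$

We close with two remarks, neither of which is used above.

**Remark 3.1.** Some form of the multiplier rule is unavoidable, since the theorem contains one. Let $m=1$, $\mu=0$, and let $\alpha=\inf_Af_1$ be finite. Taking $p=0$ shows directly that $\alpha$ is the largest element of $\mathcal D_O$. The theorem then gives $\alpha\in\mathcal D_{FL}$, which implies that $f_1+q^Tg\ge\alpha$ on $\mathbb R^n$ for some $q\ge0$.

**Remark 3.2.** For $m\ge2$, admitting vectors with a component $-\infty$ does not change $\operatorname{vmax}(\mathcal D_\mu)$. Such a vector dominates no real vector, and it is not maximal itself. Indeed, if it has a finite component $\Psi_j$ and an infinite component $\Psi_i$, we can increase $t_j$ and decrease $t_i$ while keeping $\lambda^Tt=0$. If all its components are infinite, it is dominated by any value of $\Psi$ with $\Psi_1$ finite. To obtain one, take $Q=0$, take $u_1$ and $v_1$ to be slopes of affine minorants of $f_1$ and $-\mu_1h_1$, and choose $u_2$ so that $w=0$. For $m=1$ the convention matters only if $(P_\mu)$ is unbounded below. In that case $\mathcal D_\mu=\{-\infty\}$ and the other three image sets are empty.
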